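# Sharp Complexity of Stochastic Min-Max Optimization via Anchored Bias-Corrected Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Alghunaim and Sayed showed that Hessian-corrected momentum solves stochastic nonconvex–Polyak–Łojasiewicz (PL) minimax problems with $\mathcal O(\varepsilon^{-3})$ samples. Their analysis yields a factor $\kappa^3$, where $\kappa=L/\nu$ is the ratio of the smoothness constant to the PL constant. The best factor known for strongly concave problems is $\kappa^{3/2}$. We show that the smoothness constant need not appear in the leading term at all. If the risk is $\ell$-weakly convex in the minimization variable, with $\nu\le\ell\le L$, then the complexity for small $\varepsilon$ is
$$\Theta\big((\ell/\nu)^{3/2}\,\Delta\,\sigma\,\sigma_h\,\varepsilon^{-3}\big).$$
Here $\Delta$ is the initial primal gap, and $\sigma,\sigma_h$ are the noise levels of the gradient and the Hessian. The upper bound holds for PL problems and controls the gradient of the primal function. It requires neither bounded gradients nor a Lipschitz Hessian, and it has a gradient-only version. The lower bound holds for strongly concave problems and all randomized algorithms, even those that observe every derivative of the sampled loss.

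**Index Terms:** Stochastic minimax optimization, PL condition, Hessian-vector product, weak convexity, oracle complexity.

## I. Introduction

For minimizing a smooth nonconvex risk from noisy gradients and Hessians, the cost of reaching an $\varepsilon$-stationary point is known. As $\varepsilon\to0$ it is of order $\Delta\sigma\sigma_h\varepsilon^{-3}$, whatever the smoothness constant of the risk [5]. Robust learning and control add an adversary and lead to the problem
$$\min_{x\in\mathbb R^{M_1}}P(x),\qquad P(x)=\max_{y\in\mathbb R^{M_2}}J(x,y),\qquad J(x,y)=\mathbb E_\xi\,Q(x,y;\xi).\tag{1}$$
We determine, up to a universal constant, how much the adversary adds to this cost when the inner problem is strongly concave (SC) or PL.

### A. Related works

In minimization, recursive gradient estimators [3], [4] attain $\mathcal O(\varepsilon^{-3})$ under *averaged smoothness* (AS),
$$\mathbb E\|\nabla Q(z;\xi)-\nabla Q(z';\xi)\|^2\le\bar L^2\|z-z'\|^2,\tag{2}$$
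and this rate is optimal [2]. Hessian-vector products (HVPs) give the same rate [5], [6]. Evaluating the Hessian at a random point of a segment makes the HVP correction unbiased [7], [8].

Cai, Alghunaim and Sayed [1] brought the HVP correction to (1). Under a Lipschitz Hessian they prove the rate $\mathcal O(\varepsilon^{-3})$ for two algorithms, the first of which also needs bounded gradients. Their theorems display only the exponent of $\varepsilon$. Tuning the explicit bound in the proof of their Theorem 2 gives the order $\kappa^3\varepsilon^{-3}$.

Under (2), with $\kappa=\bar L/\nu$, SREDA [9] needs $\mathcal O(\kappa^3\varepsilon^{-3})$ samples on SC problems. SAPD+ [10] improved the dependence on $\kappa$, and its $\varepsilon^{-4}$ analysis already treats weak convexity separately from smoothness. The best $\varepsilon^{-3}$ bound we know is $\mathcal O(\kappa^{3/2}\bar L\sigma\varepsilon^{-3})$, obtained by VR-SPDE [11] for the Moreau envelope of $P$ (see the comparison in [12]).

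Zhang, Wu and Yang [12] and Song and Xu [13] prove matching lower bounds for zero-respecting algorithms. The authors of [12] leave open the extension to general randomized algorithms, and the alignment of the domain and initialization assumptions of the upper and lower bounds.

For PL problems, smoothed descent-ascent gives an $\varepsilon^{-4}$ rate [14], and the deterministic first-order complexity is $\Theta(\kappa L\Delta\varepsilon^{-2})$ [16]. Khan and Xu [15] reach game stationarity on a compact dual domain. In the PL case their bound scales as $\nu^{-3/2}\varepsilon^{-3}$ times powers of the smoothness constants.

These $\varepsilon^{-3}$ minimax bounds all deteriorate as the smoothness constant grows, unlike the bound for minimization. This raises a question.

**Q1:** *Which condition number governs the $\varepsilon^{-3}$ term in (1), and is it the same for PL and SC problems?*

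In both cases the answer is $\chi=\ell/\nu$. Three difficulties arise in proving it.

- *Long trajectories.* Descent-ascent iterates can travel far more than their net displacement, and each step adds noise to the momentum. We update the long-lived momentum only along chords between anchor points.
- *Error amplification.* An error in the $x$-gradient reaches the $y$-update magnified by $L/\ell$. We avoid this loss by treating the error as a shift of a proximal center.
- *The criterion.* Controlling $\nabla P$ calls for a $y$-gradient accurate to $\varepsilon/\kappa$. We pay for this accuracy only once, at the end.

### B. Contributions

**Table I.** Leading terms, with gap and noise factors suppressed.

| Result | Inner problem | Oracle | Criterion | Complexity |
|---|---|---|---|---|
| SREDA [9] | SC | AS | $\nabla P$ | $\mathcal O(\kappa^3\varepsilon^{-3})$ |
| HCMM [1] | PL | HVP | $\nabla P$ | $\mathcal O(\kappa^3\varepsilon^{-3})$ |
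| Khan–Xu [15] | PL | AS | game | $\mathrm{poly}(\bar L)\,\nu^{-3/2}\varepsilon^{-3}$ |
| VR-SPDE [11] | SC | AS | Moreau | $\mathcal O(\kappa^{3/2}\varepsilon^{-3})$ |
| [12], [13], zero-respecting | SC | AS | $\nabla P$, Moreau | $\Omega(\kappa^{3/2}\varepsilon^{-3})$ |
| **Theorem 1, Corollary 2** | PL | HVP or AS | $\nabla P$ | $\mathcal O(\chi^{3/2}\varepsilon^{-3})$ |
| **Theorem 2**, all algorithms | SC | all derivatives | $\nabla P$ | $\Omega(\chi^{3/2}\varepsilon^{-3})$ |

1) We prove an upper bound with leading term $\chi^{3/2}\Delta\sigma\sigma_h\varepsilon^{-3}$. The choice $\ell=L$ is always allowed, so the factor $\kappa^3$ of [1] becomes at most $\kappa^{3/2}$, under weaker assumptions.

2) Under (2), the same method improves the best SC bound from $\kappa^{3/2}$ to $\chi^{3/2}$. The ratio $\kappa/\chi$ can be arbitrarily large. The result also covers PL problems and controls $\nabla P$ itself.

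3) We prove a matching lower bound for all randomized algorithms, with the same domain, gap and criterion as the upper bound. The case $\ell=L$ answers the two questions of [12] above for averaged-smooth oracles at high accuracy.

*Notation and preliminary assumptions.* We write $z=(x,y)$, and subscripts $x,y$ denote the two blocks of a vector. Norms are Euclidean or spectral.

**Assumption 1 (Oracle).** A call at $(z,d)$ draws an independent sample $\xi$ and returns $\nabla Q(z;\xi)$ and $\nabla^2Q(z;\xi)d$. Both are unbiased, and for some $\sigma,\sigma_h>0$,
$$\mathbb E\|\nabla Q(z;\xi)-\nabla J(z)\|^2\le\sigma^2,\qquad \mathbb E\|\nabla^2Q(z;\xi)-\nabla^2J(z)\|^2\le\sigma_h^2 .$$

## II. Algorithm Development

### A. Bias correction along a chord

Fix a length $h\in(0,\infty]$, specified in Assumption 4. Given $z,z'$, cut the segment $[z,z']$ into $k=\max\{1,\lceil\|z'-z\|/h\rceil\}$ equal pieces. Draw an independent uniform point $\zeta_j$ in each piece and set
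$$H(z,z')=\frac1k\sum_{j=1}^k\nabla^2Q(\zeta_j;\xi_j)(z'-z).\tag{3}$$
This estimator of $\nabla J(z')-\nabla J(z)$ combines the subdivision of [5] with the random evaluation point of [7], [8].

To move a gradient estimate $m$ from $z$ to $z'$, we run the momentum recursion of [6], [1] along the chord.

> **Carry**$(m,z,z')$. Put $p_j=z+\frac jn(z'-z)$. For $j=1,\dots,n$, using fresh samples, update
> $$m\leftarrow(1-\beta)\,[\,m+H(p_{j-1},p_j)\,]+\beta\,\nabla Q(p_j;\xi).$$
> Return $m$.

### B. The anchored momentum method

As in proximal-point methods [17], [10], the next anchor is an approximate saddle point of
$$\hat J(u,z)=J(x,y)+\ell\|x-u\|^2 .$$
The search for it starts from the current momentum and uses only gradient increments.

> **Search**$(u,z,m)$. Set the local variables $z_0=z$ and $v_0=m$. For $t=0,\dots,T-1$, compute
> $$x_{t+1}=x_t-\mu_x\big(v_{x,t}+2\ell(x_t-u)\big),\qquad y_{t+1}=y_t+\mu_yv_{y,t},$$
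> $$v_{t+1}=v_t+H(z_t,z_{t+1}).$$
> Return $z_\tau$, with $\tau$ uniform on $\{0,\dots,T-1\}$.

The estimates $v_t$ are then *discarded*, so the noise collected along the search path is never added to $m$. Nested reference points appear earlier in minimization [19]. Their role here is to confine the smoothness constant to $T$, which will not depend on $\varepsilon$.

A third routine is used at the start and at the end.

> **Refine**$(u,z,\delta',\delta'')$. Let $S=\max\{1,\lceil\log_2(\delta'/\delta'')\rceil\}$ and $\delta_j=2^{S-j}\delta''$. For $j=1,\dots,S$, let $m$ be the mean of $\lceil\sigma^2/\delta_j^2\rceil$ fresh gradients at $z$, and set $z\leftarrow\text{Search}(u,z,m)$. Return $z$.

> **Algorithm 1: Anchored Hessian-corrected momentum**
>
> 1. Set $u_0=x^{\rm in}$ and $z_0=\text{Refine}(u_0,z^{\rm in},G,\delta)$. Let $m_0$ be the mean of $\lceil\sigma^2/\delta^2\rceil$ fresh gradients at $z_0$.
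> 2. For $k=0,\dots,N-1$, set
> $$z_{k+1}=\text{Search}(u_k,z_k,m_k),\qquad m_{k+1}=\text{Carry}(m_k,z_k,z_{k+1}),\qquad u_{k+1}=x_{k+1}.$$
> 3. Draw $k$ uniformly from $\{0,\dots,N-1\}$. Output the $x$-block $\hat x$ of $\text{Refine}(u_k,z_k,\delta,\varepsilon/(500\kappa))$.

In terms of the problem constants defined in Section III, the parameters are
$$A=8000,\qquad \omega=\frac L\ell,\qquad \delta=\frac{\varepsilon}{500\sqrt\chi},\qquad N=\Big\lceil\frac{\nu\Delta}{\delta^2}\Big\rceil,$$
$$T=\Big\lceil\omega^2\Big(32A\kappa+\frac{684A^2\sigma_h^2}{\nu^2}\Big)\Big\rceil,\qquad \mu_y=\frac A{\nu T},\qquad \mu_x=4\omega^2\mu_y,\tag{4}$$
$$\beta=\min\Big\{1,\frac{\delta^2}{\sigma^2}\Big\},\qquad n=\Big\lceil\frac{24A\sigma_h}{\nu\sqrt\beta}\Big\rceil .$$
The numerical constants have not been optimized.

## III. Convergence Analysis

### A. Assumptions

**Assumption 2 (Nonconvex-PL).** There are constants $0<\nu\le\ell\le L$ such that:

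- $\nabla J$ is $L$-Lipschitz;
- $J(\cdot,y)+\frac\ell2\|\cdot\|^2$ is convex for every $y$;
- the maximum in (1) is attained, and $\|\nabla_yJ(x,y)\|^2\ge2\nu\,(P(x)-J(x,y))$ for all $x,y$.

We set $\kappa=L/\nu$ and $\chi=\ell/\nu\in[1,\kappa]$. The second condition follows from the first when $\ell=L$. The third follows from $\nu$-strong concavity in $y$.

**Assumption 3 (Initialization).** The starting point $z^{\rm in}$ satisfies $P(x^{\rm in})-\inf P\le\Delta$ and $\|\nabla J(z^{\rm in})\|\le G$.

Here $G$ bounds the gradient at one point only.

**Assumption 4 (Hessian oscillation).** $J$ is twice continuously differentiable, and $\|\nabla^2J(z)-\nabla^2J(z')\|\le2\sigma_h$ whenever $\|z-z'\|\le h$.

An $L_h$-Lipschitz Hessian gives $h=2\sigma_h/L_h$, and any uniformly continuous Hessian gives some $h>0$. Without any modulus of continuity, one may take $h=\infty$ after replacing $\sigma_h$ by $\max\{\sigma_h,L\}$.

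### B. Convergence metrics

As in [1], the goal is $\mathbb E\|\nabla P(\hat x)\|\le\varepsilon$. Our upper bound gives the stronger guarantee $\mathbb E\|\nabla P(\hat x)\|^2\le\varepsilon^2$.

The lower bound allows a richer oracle. In each *round*, an arbitrary randomized algorithm names a batch of points, whose size is bounded by any fixed number. A fresh $\xi$ is drawn, and the algorithm receives the value and all derivatives of $Q(\cdot;\xi)$ at those points. The problem class contains all finite dimensions.

### C. Main results

**Theorem 1 (Upper bound).** *Let Assumptions 1–4 hold and let $0<\varepsilon\le\sqrt{\ell\Delta}$. Then Algorithm 1 satisfies $\mathbb E\|\nabla P(\hat x)\|^2\le\varepsilon^2$. Its expected number of oracle calls is at most a universal constant times*
$$\frac{\chi^{3/2}\Delta\sigma\sigma_h}{\varepsilon^3}+\frac{\kappa^2\sigma^2}{\varepsilon^2}+\omega^2\Big(\kappa+\frac{\sigma_h^2}{\nu^2}\Big)\Big(\frac{\ell\Delta}{\varepsilon^2}+\Lambda\Big)+\frac\omega h\Big(\frac{\sqrt\chi\,\Delta}{\varepsilon}+\frac G\nu\Big),\tag{5}$$
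*where $\Lambda=\log(2\kappa(1+G/\varepsilon))$. If $h=\infty$, the last term vanishes and the number of calls is deterministic.*

Theorem 1 and the next two corollaries are proved in Appendix C. In the corollaries, $C$ is universal, while $\mathcal O(\varepsilon^{-2})$ hides the problem constants.

**Corollary 1 (The setting of [1]).** *Under Assumptions 1–3 and a Lipschitz Hessian, $C\chi^{3/2}\Delta\sigma\sigma_h\varepsilon^{-3}+\mathcal O(\varepsilon^{-2})$ calls suffice in expectation. If the HVPs are exact, $\mathcal O(\varepsilon^{-2})$ calls suffice.*

**Corollary 2 (Gradients only).** *Let Assumptions 2 and 3 hold. Suppose the stochastic gradients are unbiased, have variance at most $\sigma^2$, satisfy (2), and can be evaluated at two points with the same sample. Then $C\chi^{3/2}\Delta\sigma\bar L\varepsilon^{-3}+\mathcal O(\varepsilon^{-2})$ gradient evaluations suffice.*

The first two terms of (5) cannot be improved, as we prove in Appendix D.

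**Theorem 2 (Lower bound).** *There is a universal $c>0$ with the following property. Fix $0<\nu\le\ell\le L$ and $\Delta,\sigma,\sigma_h>0$. Suppose an algorithm achieves $\mathbb E\|\nabla P(\hat x)\|\le\varepsilon$, using at most $\mathcal N$ rounds in expectation, on every instance that is $\nu$-strongly concave in $y$, has $P(0)-\inf P\le\Delta$, and satisfies Assumptions 1, 2 and 4 with $h=\infty$.*

*(a) If $\varepsilon\le c\sqrt\chi\,\min\{\sigma,\ \nu\sigma/\sigma_h,\ \Delta\sigma_h/\sigma\}$, then $\mathcal N\ge c\,\chi^{3/2}\Delta\sigma\sigma_h\varepsilon^{-3}$.*

*(b) If $\kappa\ge2$ and $\varepsilon^2\le c\kappa L\Delta$, then $\mathcal N\ge c\,\kappa^2\sigma^2\varepsilon^{-2}$.*

*The hard instances have $\|\nabla J(0)\|\le15\varepsilon$, and their Hessian Lipschitz constants tend to zero with $\varepsilon$. They satisfy (2) whenever $\bar L\ge\max\{L,3\sigma_h\}$.*

Thus, for fixed problem constants and all small $\varepsilon$, the SC and PL classes both have complexity $\Theta(\chi^{3/2}\Delta\sigma\sigma_h\varepsilon^{-3})$, with universal implied constants. Imposing a Lipschitz Hessian does not change this. Taking $\sigma_h=\bar L/3$ shows that Corollary 2 is also sharp. The lower bounds of [12], [13] are consistent with Theorem 1, because their classes allow $\ell$ to be as large as $L$.

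**Remark 1 (Lower-order terms).** Let $\ell=L$ and $\varepsilon\le\sqrt\kappa\,\nu\sigma/\sigma_h$. Apart from $\Lambda$, the third term of (5) is then at most the first term plus the deterministic rate $\kappa L\Delta\varepsilon^{-2}$. A smaller $\ell$ reduces the first term and increases the third, so (5) can be minimized over the admissible values of $\ell$. We do not claim that the last two terms are optimal.

**Remark 2 (A deterministic budget).** For $h<\infty$, only the extra calls caused by subdivision in (3) are random. Their mean is at most a constant multiple $X$ of the last term of (5). Stop and return $x^{\rm in}$ if they exceed $2\kappa GX/\varepsilon=\mathcal O(\varepsilon^{-2})$. Lemma 1 gives $\|\nabla P(x^{\rm in})\|\le2\kappa G$, so Markov's inequality yields $\mathbb E\|\nabla P(\hat x)\|\le2\varepsilon$.

### D. Proof outline

Define
$$D(u,y)=\min_x\hat J(u,x,y),\qquad \hat P(u)=\min_x\{P(x)+\ell\|x-u\|^2\}.$$
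Both objectives are $\ell$-strongly convex in $x$. Denote their minimizers by $\bar x(u,y)$ and $x^\star(u)$. We measure progress by the gap
$$W(u,z)=[\hat J(u,z)-D(u,y)]+[\hat P(u)-D(u,y)],\tag{6}$$
which is part of the potential function of [18], [14].

Informally, Search contracts $\nu W$ down to the squared momentum error $\delta^2$, while moving the anchor by only $\mathcal O(\delta/\nu)$. Carry keeps the momentum error at $\mathcal O(\delta)$ over that distance with about $\sigma\sigma_h/(\nu\delta)$ calls. There are about $\nu\Delta/\delta^2$ anchors, so the leading cost is $\Delta\sigma\sigma_h/\delta^3$.

## IV. An Example

Let $J(x,y)=f(x)+\langle Mx,y\rangle-g(y)$, where $f$ and $g$ are smooth, $f$ is $\nu$-weakly convex, and $g$ is $\nu$-strongly convex. Then $\chi=1$, whereas $\kappa\ge\|M\|/\nu$ can be arbitrarily large. Under our assumptions the leading cost is $\Delta\sigma\sigma_h\varepsilon^{-3}$, the same as for minimization without an adversary. For given $\Delta$, $\sigma$ and $\sigma_h$, the coupling $M$ and the largest curvatures of $f$ and $g$ affect only lower-order terms.

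## V. Conclusion

At high accuracy, the inner maximization in (1) multiplies the cost of stochastic minimization by $\Theta((\ell/\nu)^{3/2})$, for both SC and PL problems. Our method is unconstrained, uses nested loops, and requires the problem constants. We have not tested it numerically. A single-loop version and the exact $\varepsilon^{-2}$ term remain open.

## Appendix A. Basic Lemmas for Nonconvex-PL Risks

**Lemma 1** ([21], [22]). *Under Assumption 2, $P$ is differentiable, and $\nabla P(x)=\nabla_xJ(x,y^o)$ for every maximizer $y^o$ of $J(x,\cdot)$. The maximizer nearest to $y$ satisfies $\frac\nu2\|y-y^o\|^2\le P(x)-J(x,y)$.*

With the PL inequality this gives $\|y-y^o\|\le\|\nabla_yJ(z)\|/\nu$. Hence
$$\|\nabla P(x)\|\le\|\nabla_xJ(z)\|+\kappa\|\nabla_yJ(z)\|.\tag{7}$$

**Lemma 2.** *The estimator $H(z,z')$ has mean $\nabla J(z')-\nabla J(z)$ and variance at most $3\sigma_h^2\|z'-z\|^2$. It uses at most $1+\|z'-z\|/h$ calls.*

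**Proof.** Put $d=(z'-z)/k$. The mean of $\nabla^2Q(\zeta_j;\xi_j)d$ is the increment of $\nabla J$ across the $j$th piece, and these increments telescope. If $\zeta_j'$ is an independent copy of $\zeta_j$, the variance of this term is at most
$$\sigma_h^2\|d\|^2+\tfrac12\mathbb E\|(\nabla^2J(\zeta_j)-\nabla^2J(\zeta_j'))d\|^2\le3\sigma_h^2\|d\|^2 .$$
The $k$ terms are independent, and $k\le1+\|z'-z\|/h$. ∎

**Lemma 3.** *Fix $u$ and $z$. Write*
$$W=W(u,z),\quad g=\nabla_x\hat J(u,z),\quad q=\nabla_yD(u,y),\quad r=\nabla_yJ(z)-q,\quad \Gamma=\|q\|^2+\omega^2\|g\|^2 .$$
*Then the following hold.*

*(i) $W\ge0$ and $\|x-x^\star(u)\|^2\le4W/\ell$.*

*(ii) $\|r\|\le\omega\|g\|$ and $\Gamma\ge2\nu W$.*

*(iii) For every $d=(d_x,d_y)$,*
$$W(u,z+d)\le W+\langle g,d_x\rangle-\langle q-r,d_y\rangle+\tfrac{3L}2\|d_x\|^2+\tfrac{5L\omega}2\|d_y\|^2 .$$

*(iv) There is a vector $a=a(u,z)$ such that, for every $d\in\mathbb R^{M_1}$,*
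$$W(u+d,z)\le W+\langle a,d\rangle+4\ell\|d\|^2\le\big(\sqrt W+2\sqrt\ell\,\|d\|\big)^2 .$$

*(v) If $u=x$, then $\nu W\le\|\nabla J(z)\|^2$.*

**Proof.** Abbreviate $\bar x=\bar x(u,y)$ and $x^\star=x^\star(u)$.

(i) Strong convexity gives
$$\hat J-D\ge\tfrac\ell2\|x-\bar x\|^2,\qquad \hat P-D\ge\hat J(u,x^\star,y)-D\ge\tfrac\ell2\|x^\star-\bar x\|^2 .$$
Therefore
$$\big(\|x-\bar x\|+\|x^\star-\bar x\|\big)^2\le4W/\ell,\tag{8}$$
and (i) follows.

(ii) By Danskin's theorem, $q=\nabla_yJ(\bar x,y)$. Thus $\|r\|\le L\|x-\bar x\|\le L\|g\|/\ell$. The PL inequality at $(\bar x,y)$ gives
$$\|q\|^2\ge2\nu\big(P(\bar x)+\ell\|\bar x-u\|^2-D\big)\ge2\nu(\hat P-D).$$
Strong convexity gives $\|g\|^2\ge2\ell(\hat J-D)$. Add the two bounds, using $\ell\ge\nu$ and $\omega\ge1$.

(iii) The map $y\mapsto\bar x(u,y)$ is $\omega$-Lipschitz, so $\nabla_yD(u,\cdot)$ is $2L\omega$-Lipschitz. Hence
$$-2D(u,y+d_y)\le-2D-2\langle q,d_y\rangle+2L\omega\|d_y\|^2 .$$
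Add this to
$$\hat J(u,z+d)\le\hat J+\langle g,d_x\rangle+\langle q+r,d_y\rangle+\tfrac L2\|d\|^2+\ell\|d_x\|^2 .$$

(iv) We have
$$\begin{aligned}
\hat J(u+d,z)&=\hat J+2\ell\langle u-x,d\rangle+\ell\|d\|^2,\\
\hat P(u+d)&\le\hat P+2\ell\langle u-x^\star,d\rangle+\ell\|d\|^2,\\
D(u+d,y)&\ge D+2\ell\langle u-\bar x,d\rangle-\ell\|d\|^2 .
\end{aligned}$$
The second line uses $x^\star$ as a test point. For the third, insert $\hat J(u,x',y)\ge D+\frac\ell2\|x'-\bar x\|^2$ into the first line and minimize over $x'$. The first inequality of (iv) follows with $a=2\ell(2\bar x-x-x^\star)$. By (8), $\|a\|\le4\sqrt{\ell W}$, which gives the second.

(v) If $u=x$, then $g=\nabla_xJ(z)$ and $\hat P-\hat J\le P(x)-J(z)$. So
$$W=2(\hat J-D)+(\hat P-\hat J)\le\frac{\|\nabla_xJ(z)\|^2}\ell+\frac{\|\nabla_yJ(z)\|^2}{2\nu}.\qquad∎$$

## Appendix B. Basic Lemmas for the Three Routines

**Lemma 4 (Search).** *Fix $u,z,m$. Let $z^+=\text{Search}(u,z,m)$ and*
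$$B=\frac{\nu W(u,z)}{1000}+12\|m-\nabla J(z)\|^2 .$$
*Then*
$$\mathbb E\,\nu W(u,z^+)\le2B,\qquad \mathbb E\|\nabla_z\hat J(u,z^+)\|^2\le4B,\qquad \mathbb E\|z^+-z\|^2\le\frac{4A^2B}{\nu^2}.\tag{9}$$
*The expected number of calls is at most $T+5A\omega\sqrt B/(\nu h)$.*

**Proof.** Put $e_t=v_t-\nabla J(z_t)$ and $d_t=z_{t+1}-z_t$. Let $\mathbb E_t$ denote expectation given the history through $(z_t,v_t)$, which determines $z_{t+1}$. By Lemma 2,
$$\mathbb E_te_{t+1}=e_t,\qquad \mathbb E_t\|e_{t+1}-e_t\|^2\le3\sigma_h^2\|d_t\|^2 .\tag{10}$$
All second moments below are finite, by induction on $t$.

*Step 1: shift the center.* Define $\tilde u_t=u-e_{x,t}/(2\ell)$. Let $W_t,g_t,q_t,r_t,\Gamma_t$ be the quantities of Lemma 3 at $(\tilde u_t,z_t)$. Then
$$d_{x,t}=-\mu_xg_t,\qquad d_{y,t}=\mu_y(q_t+r_t+e_{y,t}).$$
In particular, the $x$-update is an exact gradient step for the shifted center. By Lemma 3(ii) and $\mu_x=4\omega^2\mu_y$,
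$$\|d_{y,t}\|^2\le3\mu_y^2(\Gamma_t+\|e_t\|^2),\qquad \|d_t\|^2\le19\omega^2\mu_y^2(\Gamma_t+\|e_t\|^2).\tag{11}$$

*Step 2: one iteration.* The choices (4) give $\mu_x\le1/(8L)$ and $\frac52L\omega\mu_y\le\frac1{12}$. In Lemma 3(iii), the $x$-terms are therefore at most
$$-\tfrac34\mu_x\|g_t\|^2=-3\mu_y\omega^2\|g_t\|^2 .$$
Young's inequality gives
$$-\langle q-r,\,q+r+e\rangle\le-\tfrac34\|q\|^2+\tfrac54\|r\|^2+2\|e\|^2 .$$
The quadratic $y$-term is at most $\frac14\mu_y(\|q_t\|^2+\|r_t\|^2+\|e_t\|^2)$. So the $y$-terms together are at most
$$\mu_y\big(-\tfrac12\|q_t\|^2+\tfrac32\|r_t\|^2+\tfrac94\|e_t\|^2\big).$$
Since $\|r_t\|\le\omega\|g_t\|$, we obtain
$$W(\tilde u_t,z_{t+1})\le W_t-\tfrac12\mu_y\Gamma_t+\tfrac94\mu_y\|e_t\|^2 .$$
Now apply Lemma 3(iv) at $(\tilde u_t,z_{t+1})$ with $d=\tilde u_{t+1}-\tilde u_t$. By (10), the linear term has conditional mean zero. Thus
$$\mathbb E_tW_{t+1}\le W_t-\tfrac12\mu_y\Gamma_t+\tfrac94\mu_y\|e_t\|^2+\frac{3\sigma_h^2}\ell\|d_t\|^2 .\tag{12}$$

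*Step 3: summation.* Set
$$\bar\Gamma=\frac1T\sum_{t<T}\mathbb E\Gamma_t,\qquad \bar E=\frac1T\sum_{t<T}\mathbb E\|e_t\|^2,\qquad V=3\sigma_h^2\sum_{t<T}\mathbb E\|d_t\|^2 .$$
By (10), $\bar E\le\|e_0\|^2+V$. By (11) and (4),
$$V\le\frac{57A^2\omega^2\sigma_h^2}{\nu^2T}(\bar\Gamma+\bar E)\le\frac{\bar\Gamma+\bar E}{12}.$$
Sum (12), using $W_T\ge0$, $\mu_yT=A/\nu$ and $\nu\le\ell$. This gives $\bar\Gamma\le2\nu W_0/A+\frac92\bar E+\frac12V$. Consequently
$$\bar\Gamma+\bar E\le\frac{2\nu W_0}A+\frac{11}2\|e_0\|^2+6V .$$
Absorbing $6V$ into the left side gives $\bar\Gamma+\bar E\le4\nu W_0/A+11\|e_0\|^2$. Lemma 3(iv) gives $W_0\le2W(u,z)+2\|e_0\|^2/\ell$. Hence
$$\mathbb E\big[\Gamma_\tau+\|e_\tau\|^2\big]=\bar\Gamma+\bar E\le B.\tag{13}$$

*Step 4: conclusions.* Parts (iv) and (ii) of Lemma 3 give
$$\nu W(u,z_\tau)\le2\nu W_\tau+2\|e_\tau\|^2\le\Gamma_\tau+2\|e_\tau\|^2 .$$
Also $\nabla_z\hat J(u,z_\tau)=(g_\tau-e_{x,\tau},\ q_\tau+r_\tau)$, whose squared norm is at most $4(\Gamma_\tau+\|e_\tau\|^2)$. With (13), these prove the first two bounds in (9).

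For the third bound, Cauchy–Schwarz and (11) give
$$\mathbb E\|y_\tau-y_0\|^2\le T\sum_{t<T}\mathbb E\|d_{y,t}\|^2\le3A^2B/\nu^2 .$$
Comparing both $x_\tau$ and $x_0$ with $x^\star(u)$ through Lemma 3(i) gives
$$\mathbb E\|x_\tau-x_0\|^2\le\frac{8\,(2B+1000B)}{\nu\ell}\le\frac{A^2B}{\nu^2}.$$
Finally, (11) and (13) give $\mathbb E\sum_{t<T}\|d_t\|\le\sqrt{19}\,\omega\mu_yT\sqrt B$. The number of calls then follows from Lemma 2. ∎

When the inputs of Search are random, we apply Lemma 4 conditionally and replace $B$ by $\mathbb EB$.

**Lemma 5 (Carry).** *Fix $m,z,z'$. Let $m'=\text{Carry}(m,z,z')$ and $\gamma=1-(1-\beta)^n$. Then*
$$\mathbb E\|m'-\nabla J(z')\|^2\le(1-\gamma)\|m-\nabla J(z)\|^2+\gamma\Big(\delta^2+\frac{\nu^2\|z'-z\|^2}{192A^2}\Big).$$
*At most $2n+\|z'-z\|/h$ calls are used.*

**Proof.** Each step multiplies the error by $1-\beta$ and adds two independent centered terms. By Lemma 2, the mean squared error $s_j$ after step $j$ satisfies
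$$s_j\le(1-\beta)s_{j-1}+\beta\Big(\beta\sigma^2+\frac{3\sigma_h^2\|z'-z\|^2}{n^2\beta}\Big).$$
Iterate, using $\beta\sigma^2\le\delta^2$ and $n^2\beta\ge576A^2\sigma_h^2/\nu^2$. The number of calls follows from Lemma 2. ∎

**Lemma 6 (Refine).** *Let $b\ge25$ and suppose $\mathbb E\,\nu W(u,z)\le b\,\delta'^2$. Then $z^+=\text{Refine}(u,z,\delta',\delta'')$ satisfies*
$$\mathbb E\,\nu W(u,z^+)\le b\,\delta''^2,\qquad \mathbb E\|\nabla_z\hat J(u,z^+)\|^2\le2b\,\delta''^2 .$$
*The expected number of calls is at most a universal constant times*
$$\frac{\sigma^2}{\delta''^2}+ST+\frac{\omega\sqrt b\,\max\{\delta',\delta''\}}{\nu h}.$$

**Proof.** We show by induction that $\mathbb E\,\nu W\le b\delta_j^2$ after stage $j$. This holds for $j=0$ because $\delta_0\ge\delta'$. In stage $j$, the quantity $B$ of Lemma 4 satisfies
$$\mathbb EB\le(0.004\,b+12)\,\delta_j^2\le\tfrac b2\,\delta_j^2 .$$
Now (9) gives both the induction step and the gradient bound. The cost follows by summing geometric series, since $\delta_0\le2\max\{\delta',\delta''\}$. ∎

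## Appendix C. Proof of Theorem 1 and Its Corollaries

**The main loop.** Define
$$w_k=\mathbb E\,\nu W(u_k,z_k),\qquad E_k=\mathbb E\|m_k-\nabla J(z_k)\|^2,$$
$$R_k=\nu\ell\,\mathbb E\|x^\star(u_k)-u_k\|^2,\qquad B_k=\frac{w_k}{1000}+12E_k .$$
Lemmas 3(v) and 6 give $w_0\le25\delta^2$. By construction, $E_0\le\delta^2$. All sums below run over $0\le k<N$.

Use $x^\star(u_k)$ as a test point in $\hat P(u_{k+1})$, and recall that $u_{k+1}=x_{k+1}$. Lemma 3(i) gives
$$\hat P(u_{k+1})\le\hat P(u_k)-\ell\|x^\star(u_k)-u_k\|^2+4W(u_k,z_{k+1}).$$
We have $\hat P(u_0)\le P(x^{\rm in})$ and $\hat P\ge\inf P$. Summing and using (9),
$$\sum R_k\le\nu\Delta+8\sum B_k .\tag{14}$$

Next, bound $\|u_{k+1}-u_k\|$ by the triangle inequality through $x^\star(u_k)$. Parts (iv) and (i) of Lemma 3 give
$$\sqrt{W(u_{k+1},z_{k+1})}\le5\sqrt{W(u_k,z_{k+1})}+2\sqrt\ell\,\|x^\star(u_k)-u_k\| .$$
Thus $w_{k+1}\le100B_k+8R_k$. With (14),
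$$\sum w_k\le w_0+8\nu\Delta+164\sum B_k .\tag{15}$$

Lemma 5 and the third bound in (9) give
$$E_{k+1}-\delta^2\le(1-\gamma)(E_k-\delta^2)+\gamma B_k/48 .$$
Unrolling from $E_0\le\delta^2$ and summing the geometric weights,
$$\sum E_k\le N\delta^2+\tfrac1{48}\sum B_k .\tag{16}$$

Insert (15) and (16) into the definition of $B_k$, and use $\nu\Delta\le N\delta^2$:
$$\sum B_k\le(0.033+12)N\delta^2+(0.164+0.25)\sum B_k .$$
It follows that
$$\sum B_k\le25N\delta^2,\qquad \sum R_k\le201N\delta^2,\qquad \sum w_k\le4133N\delta^2 .\tag{17}$$

**The output.** Let $u=u_k$ for the random index $k$, let $\hat z$ be the point returned by the final Refine, and put $\varepsilon'=\varepsilon/500$. By (17), Lemma 6 applies with $b=4133$. Hence
$$\mathbb E\,\nu W(u,\hat z)\le\frac{b\varepsilon'^2}{\kappa^2},\qquad \mathbb E\|\nabla_z\hat J(u,\hat z)\|^2\le\frac{2b\varepsilon'^2}{\kappa^2}.$$
Also by (17), $\ell^2\,\mathbb E\|x^\star(u)-u\|^2\le201\chi\delta^2=201\varepsilon'^2$.

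Since $\nabla_xJ=\nabla_x\hat J-2\ell(x-u)$, inequality (7) and Lemma 3(i) give
$$\|\nabla P(\hat x)\|\le\sqrt2\,\kappa\|\nabla_z\hat J(u,\hat z)\|+4\sqrt{\chi\,\nu W(u,\hat z)}+2\ell\|x^\star(u)-u\| .$$
By Minkowski's inequality and $\sqrt\chi\le\kappa$,
$$\big(\mathbb E\|\nabla P(\hat x)\|^2\big)^{1/2}\le\big(6\sqrt{4133}+2\sqrt{201}\big)\varepsilon'<\varepsilon .$$

**The cost.** In this paragraph $\mathcal O$ hides only universal constants. By Lemmas 4 and 5, the expected cost of the main loop is at most
$$N(T+2n)+\frac{7A\omega}{\nu h}\sum\sqrt{B_k}\ \le\ N(T+2n)+\frac{35A\omega N\delta}{\nu h},$$
where we used (17) and Cauchy–Schwarz. The condition $\varepsilon^2\le\ell\Delta$ gives $N=\mathcal O(\nu\Delta/\delta^2)=\mathcal O(\ell\Delta/\varepsilon^2)$. Also $n=\mathcal O(T+\sigma\sigma_h/(\nu\delta))$. The main loop therefore costs
$$\mathcal O\Big(\frac{\Delta\sigma\sigma_h}{\delta^3}+\frac{T\ell\Delta}{\varepsilon^2}+\frac{\omega\Delta}{h\delta}\Big).$$
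By Lemma 6, steps 1 and 3 cost
$$\mathcal O\Big(\frac{\kappa^2\sigma^2}{\varepsilon^2}+T\Lambda+\frac{\omega(G+\delta)}{\nu h}\Big).$$
Since $\delta/\nu\le\Delta/\delta$, the total is bounded by a constant times (5). If $h=\infty$, every evaluation of $H$ uses exactly one call. ∎

**Proof of Corollary 1.** Take $h=2\sigma_h/L_h$. If the HVPs are exact, Assumption 1 holds for every $\sigma_h>0$. Choosing $\sigma_h$ proportional to $\varepsilon$ makes every term of (5) $\mathcal O(\varepsilon^{-2})$. ∎

**Proof of Corollary 2.** Second derivatives enter the proof of Theorem 1 only through Lemma 2. The estimator $H(z,z')=\nabla Q(z';\xi)-\nabla Q(z;\xi)$ has the mean and variance required there, with $\sigma_h=\bar L$, and costs two gradients. So (5) holds with $\sigma_h=\bar L$ and $h=\infty$. ∎

## Appendix D. Proof of Theorem 2

Part (a) combines three earlier devices: the chain function, random rotation and soft projection of [20]; the Bernoulli gating of [2]; and the quadratic lifting of [12]. We verify that together they respect the Hessian-noise bound and resist every randomized algorithm.

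### 1) The chain

Let $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>\frac12$, and $\Psi(t)=0$ otherwise. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}ds$. For $v\in\mathbb R^K$, with the convention $v_0=1$, put
$$f_i(v)=\Psi(-v_{i-1})\Phi(-v_i)-\Psi(v_{i-1})\Phi(v_i),\qquad F=\sum_{i=1}^Kf_i .$$
We use the following facts from [20, Lemmas 1–3].

- $\Psi$ and $\Phi$ are smooth, nondecreasing and bounded, and each of their derivatives is bounded.
- $F(0)-\inf F\le12K$ and $\|\nabla F\|\le23\sqrt K$.
- The second and third derivatives of $F$ have operator norms bounded independently of $K$.
- If $|v_K|<1$, then some $j$ satisfies $|v_j|<1$ and $|\partial_jF(v)|>1$.

For $\xi\sim\text{Bernoulli}(p)$, define
$$S_i(v)=\sum_{j\ge i}\Psi(2|v_j|)^2,\qquad \Theta_i=\Psi(1-S_i/2),\qquad Z=\sum_{i=1}^K\Theta_if_i,$$
$$f(v;\xi)=F(v)+(\xi/p-1)Z(v).$$
These functions are smooth, and $\mathbb Ef=F$. They have two further properties.

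*Bounded noise.* Given $v$, let $k\ge0$ be the largest index with $|v_k|>\frac12$. For $1\le i\le k$, the gate $\Theta_i$ vanishes near $v$. For $i\ge k+2$, the term $f_i$ vanishes at $v$ together with all its derivatives. So only $i=k+1$ contributes to the derivatives of $Z$ at $v$.

The derivatives of $\Theta_i$ vanish unless $S_i<1$. In that case $\|\nabla S_i\|\le C\sqrt{S_i}\le C$, and $\nabla^2S_i$ is diagonal with bounded entries. Hence $\|\nabla Z\|$ and $\|\nabla^2Z\|$ are bounded by a universal constant.

*Locality.* For any $k$, consider the open set $\{v:|v_j|<\frac14\text{ for all }j>k\}$. On it, $f_i=0$ for $i\ge k+2$, and $\Theta_{k+1}=1$. For $i\le k$, both $\Theta_i$ and $f_i$ depend only on $v_1,\dots,v_k$. The remaining term of $f$ is $(\xi/p)f_{k+1}$. Thus, on this set, $f(\cdot;\xi)$ depends only on the first $\min\{K,k+\xi\}$ coordinates.

### 2) Random rotation

Let $U\in\mathbb R^{d\times K}$ have orthonormal columns $U_j$. Put $R=230\sqrt K$ and
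$$\rho(w)=\frac{w}{\sqrt{1+\|w\|^2/R^2}},\qquad f_U(w;\xi)=f(U^\top\rho(w);\xi)+\frac{\|w\|^2}{10},\qquad F_U=\mathbb E_\xi f_U .$$
We have $\|\rho\|\le R$ and $\|\nabla\rho\|\le1$. The second and third derivatives of $\rho$ have norms at most $C/R$ and $C/R^2$. By the chain rule, there is a universal $c_0\ge1$ such that:

- the second and third derivatives of $F_U$ have norm at most $c_0$;
- the gradient and Hessian of $f_U$ have variance at most $c_0^2/p$.

Also $F_U(0)-\inf F_U\le12K$ and $\|\nabla F_U(0)\|=\sqrt e$. We claim that
$$|\langle U_K,\rho(w)\rangle|<1\quad\Longrightarrow\quad\|\nabla F_U(w)\|\ge\tfrac13 .\tag{18}$$
If $\|w\|\ge R$, then $\|\nabla F_U(w)\|\ge R/5-23\sqrt K\ge1$. Otherwise, set $\theta=(1+\|w\|^2/R^2)^{-1/2}\ge1/\sqrt2$ and $v=U^\top\rho(w)$. For the index $j$ supplied by the last fact from [20],
$$|\langle U_j,\nabla F_U(w)\rangle|=\Big|\theta\,\partial_jF(v)-\frac{\theta v_j\langle v,\nabla F(v)\rangle}{R^2}+\frac{v_j}{5\theta}\Big|\ge0.9\,\theta-\frac1{5\theta}\ge\frac13 .$$

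**Lemma 7.** *Let $U$ be uniformly distributed and let $d$ be large enough. Any algorithm that queries $f_U$ for $I=\lfloor K/(8p)\rfloor$ rounds outputs a point $\hat w$ with $\|\nabla F_U(\hat w)\|\ge\frac13$ with probability at least $\frac34$.*

**Proof.** Let $k_t=\min\{K,\xi_1+\dots+\xi_t\}$, and regard $\hat w$ as a query of round $I+1$. Consider a simulated run in which round $t$ is answered with the columns of $U$ beyond $k_t$ replaced by zero.

Condition on the algorithm's random seed and on all the $\xi_t$. A simulated query $w$ of round $t$ is then a function of $U_1,\dots,U_{k_{t-1}}$. Given these columns, each later column $U_j$ is uniform on the unit sphere of a subspace of dimension at least $d-K$. By Chebyshev's inequality,
$$\Pr\big(|\langle U_j,\rho(w)\rangle|\ge\tfrac14\big)\le\frac{16R^2}{d-K}.$$
The number of pairs $(w,j)$ is bounded independently of $d$. So for large $d$, with probability at least $\frac78$, none of these events occurs. In that case, locality and induction on $t$ show that the true and simulated runs coincide.

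By Markov's inequality, $\Pr(k_I=K)\le Ip/K\le\frac18$. Outside the two exceptional events we have $|\langle U_K,\rho(\hat w)\rangle|<\frac14$, and (18) applies. ∎

### 3) Proof of part (a)

Let $s=\sqrt\chi/2$ if $\chi\ge8$, and $s=1$ otherwise. In both cases $s\ge\max\{1,\sqrt{\chi/8}\}$. Set
$$\lambda=\frac\sigma{s\sigma_h},\qquad \sqrt p=\frac{9c_0\varepsilon}{s\sigma},\qquad K=\Big\lfloor\frac\Delta{121\,\varepsilon\lambda}\Big\rfloor .$$
For small $c$, the hypothesis on $\varepsilon$ gives $p\le1$, $\sqrt p\,\sigma_h\le\nu$ and $K\ge1$. Define $\phi(w;\xi)=9\varepsilon\lambda f_U(w/\lambda;\xi)$, $\bar\phi=\mathbb E_\xi\phi$, and
$$Q(x,y;\xi)=\begin{cases}\phi(y/s;\xi)-\nu\|y-sx\|^2,&\chi\ge8,\\[2pt] \phi(x;\xi)-\frac\nu2\|y\|^2,&\chi<8.\end{cases}$$

*Noise and regularity.* For the function $\phi(\cdot/s;\xi)$, the gradient noise level is at most $9c_0\varepsilon/(s\sqrt p)=\sigma$. The Hessian noise level is at most $\sigma/(s\lambda)=\sigma_h$. The mean Hessian has norm at most $\sqrt p\,\sigma_h\le\min\{\nu,\sigma_h\}$, and its Lipschitz constant is at most $\sqrt p\,\sigma_h^2/\sigma$, which tends to zero with $\varepsilon$. Thus Assumptions 1 and 4 hold with $h=\infty$, and $J$ is $\nu$-strongly concave in $y$. Also $\|\nabla J(0)\|\le9\sqrt e\,\varepsilon\le15\varepsilon$.

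*Smoothness.* If $\chi\ge8$, then $\|\nabla^2J\|\le\nu+2\nu(1+s^2)\le7\ell/8$. If $\chi<8$, then $\|\nabla^2J\|\le\nu$. In both cases Assumption 2 holds. Integrating the Hessian noise along a segment shows that (2) holds with squared constant $(7\ell/8)^2+\sigma_h^2$ in the first case and $\max\{\nu^2,2\sigma_h^2\}$ in the second. Both are at most $\max\{L,3\sigma_h\}^2$.

*The primal function.* If $\chi<8$, then $P=\bar\phi$. If $\chi\ge8$, then
$$P(x)=\max_w\{\bar\phi(w)-\nu s^2\|w-x\|^2\},$$
and $\nabla\bar\phi$ has Lipschitz constant at most $9c_0\varepsilon/\lambda\le\nu s^2$. The maximizer $w^o$ satisfies $\nabla P(x)=2\nu s^2(w^o-x)=\nabla\bar\phi(w^o)$. Hence, in both cases,
$$\|\nabla\bar\phi(x)\|\le\tfrac32\|\nabla P(x)\| .\tag{19}$$
Moreover, $P\ge\bar\phi$ and
$$P(0)\le\bar\phi(0)+\frac{\|\nabla\bar\phi(0)\|^2}{2\nu s^2}\le\bar\phi(0)+13\varepsilon\lambda .$$
Therefore $P(0)-\inf P\le(108K+13)\varepsilon\lambda\le\Delta$.

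*The number of rounds.* One round of queries to $Q$ can be simulated by one round of queries to $f_U$. Suppose that $\mathcal N\le K/(64p)$. By Markov's inequality, the algorithm stops within $I$ rounds with probability at least $\frac78$.

Apply Lemma 7 to the algorithm truncated at $I$ rounds, with $\hat w=\hat x/\lambda$. With probability at least $\frac58$ we get $\|\nabla\bar\phi(\hat x)\|\ge3\varepsilon$, and then $\|\nabla P(\hat x)\|\ge2\varepsilon$ by (19). So some fixed $U$ has $\mathbb E\|\nabla P(\hat x)\|\ge\frac54\varepsilon$, a contradiction. We conclude that
$$\mathcal N>\frac K{64p}\ge\frac{s^3\Delta\sigma\sigma_h}{64\cdot242\cdot81\,c_0^2\,\varepsilon^3},$$
which proves (a).

### 4) Proof of part (b)

Let $\theta=8\varepsilon/\kappa$, and let $\xi$ be a centered Gaussian with variance $\sigma^2$. Consider the two scalar instances
$$Q_\pm(x,y;\xi)=\tfrac L2xy-\tfrac\nu2y^2+(\xi\pm\theta)y,\qquad P_\pm(x)=\frac{(Lx/2\pm\theta)^2}{2\nu}.$$
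Their Hessians are constant and noiseless, with norm at most $L$ because $\kappa\ge2$. They are linear in $x$, have $\|\nabla J(0)\|=\theta$, and have gap $32\varepsilon^2/(\kappa L)\le\Delta$. So both are admissible. Also $P_+'-P_-'=8\varepsilon$ everywhere.

Let $\mathcal E$ be the event that the algorithm stops within $8\mathcal N$ rounds and $|P_+'(\hat x)|<4\varepsilon$. By Markov's inequality, $\mathcal E$ has probability at least $\frac58$ under $Q_+$ and at most $\frac14$ under $Q_-$.

Each round reveals at most the single Gaussian variable $\xi\pm\theta$. Pinsker's inequality therefore gives $\frac38\le\theta\sqrt{8\mathcal N}/\sigma$, which proves (b). ∎
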